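# Earmarked Emergency Inventory under Depot Losses: The Value of Pooling in Min-Max Robust Pre-Positioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-max robust pre-positioning model of Ni, Shu, and Song lets a dispatcher pool all surviving inventory and route it after seeing the damage. We ask how much is lost if every unit is instead earmarked in advance for one community and may serve no other. We consider undirected networks with uncapacitated links and facilities, known demands, a freely chosen total supply, and no surplus penalty, in which up to $\gamma$ depots are damaged. On planar networks, and on every family that excludes a fixed minor, earmarking raises the optimal cost by at most a constant factor, independent of $\gamma$ and of the network size. The proof gives a constant-factor mixed integer formulation of polynomial size for these networks. On general networks the factor is $O(\log\gamma/\log\log\gamma)$, and hypercubes show that it can be $\Omega(\sqrt{\log\gamma}/\log\log\gamma)$. For deprivation time we determine the trade-off up to constants: with $K\ge 48$ times the inventory, earmarking lengthens the time by a factor of $\Theta(1+\log\gamma/\log K)$ in the worst instance.

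**Keywords:** disaster relief; inventory pre-positioning; earmarking; risk pooling; min-max robust optimization

## 1 Introduction

A disaster can destroy the supplies stored to relieve it. Ni, Shu, and Song (2018) capture this risk in a two-stage model where the usable proportion of each depot's inventory ranges over a budgeted uncertainty set. Their second stage is a minimum cost flow. Carrying it out requires a dispatcher who learns the state of every depot and may send any surviving unit anywhere.

Such coordination may be unavailable just after an earthquake. Ni et al. point out that shipments cannot be fixed in advance in their model. One can, however, fix the *ownership* of the stock. Each unit is labeled with a community before the disaster, and each community afterwards collects its own surviving units, nearest first. We call this *earmarking*, a term borrowed from humanitarian funding (see, e.g., Besiou et al., 2014). It needs no communication between communities, but a backup unit can no longer protect two of them. This paper measures the resulting loss.

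Pooling is known to be valuable under demand risk (Eppen, 1979), whereas supply disruptions favor spreading stock over locations (Schmitt et al., 2015). Guarantees for simple policies on networks mostly concern demand risk (see, e.g., Simchi-Levi et al., 2019, Foussoul and Goyal, 2024). The closest work is that of El Housni et al. (2021), who show that static assignments lose a factor of $O(\log k/\log\log k)$ in soft-capacitated facility location when any $k$ clients may appear. Their facilities never fail, and their clients still share supply.

Facility failures are studied by Chechik and Peleg (2010), Byrka et al. (2010), and Cai et al. (2012). These authors choose locations in polynomial time for a fixed number $\gamma$ of failures, with ratios linear in $\gamma$, and they allow clients to be reassigned freely. We know of no earlier bound on the gap between earmarked and pooled inventory under depot losses.

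Our results hold for undirected networks with uncapacitated links and facilities, known demands, a freely chosen total supply, and no surplus penalty. Costs and usable proportions may vary arbitrarily between nodes.

- On planar networks, earmarking loses only a constant factor, for every budget $\gamma$ (Theorem 8). As a consequence, a mixed integer program of size $O(|N|^3)$ approximates the pooled model on a planar network with $|N|$ nodes within a constant (Corollary 9). The scenario formulation of Ni et al. grows exponentially with $\gamma$.

- On general networks, the loss is $O(\log\gamma/\log\log\gamma)$, whatever the number of nodes (Theorem 11). In particular, it is constant for the budget $\gamma=1$ that Ni et al. recommend. No constant works for all budgets, since the loss can be $\Omega(\sqrt{\log\gamma}/\log\log\gamma)$ (Theorem 12).

- If the criterion is the longest time any community waits, then $K\ge48$ times the inventory limits the loss to $O(1+\log\gamma/\log K)$, and this order is best possible (Theorem 4).

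The upper bounds multiply the stock of each depot by a bounded factor and open no new facility. Their constants are large, and we have not tried to reduce them.

Section 2 defines the two models, and Section 3 derives the upper bounds and the time trade-off. Section 4 shows when pooling does reduce cost, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model Formulation

Let $N$ be the node set of a connected undirected network with nonnegative link costs, and let $c_{ij}$ be the shortest-path distance. We write $c(i,S)$ for the distance from $i$ to a set $S$, with $c(i,\emptyset)=\infty$. We also write $B(S,s)=\{i:c(i,S)\le s\}$ and $w(S)=\sum_{i\in S}w_i$. A vector $\alpha$ is *Lipschitz* if $|\alpha_i-\alpha_j|\le c_{ij}$ for all $i,j$.

Node $i$ has a demand $d_i$, a fixed cost $F_i$, a unit handling cost $h_i$, and a shortage penalty $q_i^-$, all nonnegative. In the flow model of Ni et al., a unit obtained at a shortage penalty may be shipped onward. The effective penalty is therefore $q_j=\min_i(q_i^-+c_{ij})$, which is Lipschitz. We use it in both models.

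A *scenario* is a set $H\subseteq N$ of at most $\gamma$ damaged nodes, where $\gamma\ge1$ is an integer. The usable proportion $\rho_i^H$ equals $\rho_i^L$ for $i\in H$ and $\rho_i^M$ otherwise, where $0\le\rho_i^L\le\rho_i^M$. Both second stage costs below are convex and nonincreasing in the proportions. Maximizing over scenarios is thus equivalent to maximizing over the budgeted polytope of Ni et al.

### 2.1 Pooled Model

A *plan* $r\ge0$ stores $r_i$ units at node $i$. Its second stage cost is

$$Q(r,H)=\min_{f\ge0}\Big\{\sum_{i,j}c_{ij}f_{ij}+\sum_jq_j\Big(d_j-\sum_if_{ij}\Big):\ \sum_jf_{ij}\le\rho_i^Hr_i,\ \sum_if_{ij}\le d_j\Big\}.$$

Call $\alpha$ a *price* if it is Lipschitz and $0\le\alpha\le q$. Linear programming duality, as in equations (27)–(28) of Ni et al., gives

$$Q(r,H)=\max\Big\{\sum_i(d_i-\rho_i^Hr_i)\alpha_i:\ \alpha\text{ is a price}\Big\}.\tag{1}$$

Let $Z(r)=\max_HQ(r,H)$. The pooled optimum is

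$$\mathrm{OPT}=\min_{r\ge0}\Big\{\sum_{i:r_i>0}F_i+\sum_ih_ir_i+Z(r)\Big\}.$$

### 2.2 Earmarked Model

An *earmarked plan* $x\ge0$ stores $x_{ij}$ units at node $i$ for the sole use of node $j$. It is an *earmarking of* a vector $w$ if $\sum_jx_{ij}\le w_i$ for all $i$. The shortfall of $j$ within distance $s$ is

$$u_j(s,H)=\Big(d_j-\sum_{i\in B(j,s)}\rho_i^Hx_{ij}\Big)^+.$$

It is nonincreasing in $s$, and adding further earmarks cannot increase it. Node $j$ collects its nearest units first and pays the penalty when that is cheaper, so its cost is

$$Q_j^E(x,H)=\int_0^{q_j}u_j(s,H)\,ds=\max_{0\le a\le q_j}\Big\{ad_j-\sum_i\rho_i^Hx_{ij}(a-c_{ij})^+\Big\}.\tag{2}$$

Let $Z^E(x)=\max_H\sum_jQ^E_j(x,H)$. Define $\mathrm{OPT}^E$ like $\mathrm{OPT}$, with $r_i=\sum_jx_{ij}$ and with $Z^E(x)$ in place of $Z(r)$. Clearly $\mathrm{OPT}\le\mathrm{OPT}^E$.

A *$(K,L)$-earmarking* of $r$ is an earmarking $x$ of $Kr$ with $Z^E(x)\le L\,Z(r)$, where $K,L\ge1$. If every plan has one, then $\mathrm{OPT}^E\le\max\{K,L\}\,\mathrm{OPT}$.

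When distances are travel times, we say that a plan has *deprivation time* at most $T$ if, in every scenario, it can meet all demand by shipments of length at most $T$. For an earmarked plan this means that $u_j(T,H)=0$ for all $j$ and all scenarios $H$.

## 3 Analysis of the Earmarked Model

We first show how to protect a community against all scenarios within a given distance. This settles the question for deprivation time. It also supplies a reserve that removes long shipments from the cost analysis. Shorter shipments are then treated separately for planar and for general networks.

### 3.1 Total Losses and Random Partitions

An instance has *total losses* if $\rho_i^M=1$ and $\rho_i^L=0$ for all $i$. The next proposition reduces our problem to this case at a factor of three in inventory.

**Proposition 1** *For every instance and plan $r$, attaching zero-demand leaves by links of length zero gives a total-loss instance and a plan $r'$ with the following properties.*

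*(a) The worst-case second stage cost and the deprivation time of $r'$ are at most those of $r$.*

*(b) Every earmarking $x'$ of $Kr'$ yields an earmarking $x$ of $3Kr$ whose shortfalls $u_j(s,H)$ are at most those of $x'$, for all $j\in N$, $s\ge0$, and $H\subseteq N$.*

A partition of $N$ is *$\Delta$-bounded* if each of its clusters has diameter at most $\Delta$ under $c$. Node $j$ is *$s$-padded* if $B(j,s)$ lies in its cluster. A network is *$\beta$-decomposable* if, for every $\Delta>0$, some random $\Delta$-bounded partition makes each node $(\Delta/\beta)$-padded with probability at least $1/2$. We always take $\beta\ge8$.

Planar networks are $O(1)$-decomposable (Klein et al., 1993). Networks with no complete minor on $k$ vertices are $O(\log k)$-decomposable (Conroy and Filtser, 2025, Theorem 2). The leaves in Proposition 1 do not change $\beta$.

For general networks we use the partition of Calinescu et al. (2005), with a weighted form of the estimate of Mendel and Naor (2007).

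**Lemma 2** *For any weights $\nu\ge0$ on $N$ and any $\Delta>0$, there is a random $\Delta$-bounded partition such that*

$$\Pr(j\text{ is }s\text{-padded})\ge\left(\frac{\nu(B(j,\Delta/8))}{\nu(B(j,\Delta))}\right)^{8s/\Delta}$$

*whenever $0<s\le\Delta/8$ and $\nu(B(j,\Delta/8))>0$.*

To treat both kinds of network together, call a pair $(t,p)$ *admissible* in either of two cases:

- $t\ge8$ and $p=\gamma^{-8/t}$;
- the network is $\beta$-decomposable and $(t,p)=(\beta,1/2)$.

### 3.2 Bounding the Deprivation Time

**Proposition 3** *Consider a total-loss instance and an admissible pair $(t,p)$. Let $\Delta>0$, $E\ge0$, $w\ge0$, and $J\subseteq N$. Suppose that for every scenario $H$,*

*(a) $w(B(S,\Delta/t)\setminus H)\ge d(S)-E$ for all $S\subseteq J$, and*

*(b) $w(B(j,3\Delta)\setminus H)\ge E$ for all $j\in J$.*

*Then some earmarking of $(8/p)w$ has $u_j(59\Delta,H)=0$ for all $j\in J$ and all scenarios $H$.*

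The proof sets aside the depots that are among the $\gamma$ largest in their own neighborhoods. Every other depot has $\gamma$ larger depots nearby, and this is enough to protect the demand assigned to it. Taking $E=0$ gives the first half of the following theorem.

**Theorem 4** *(a) Let $r$ have deprivation time at most $T>0$, and let $(t,p)$ be admissible. Then some earmarking of $(24/p)r$ has deprivation time at most $59tT$. In particular, for every $K\ge48$, some earmarking of $Kr$ has deprivation time $O(1+\log\gamma/\log K)\,T$.*

*(b) For all integers $K,\gamma\ge1$, there is an instance with a plan $r$ of deprivation time at most $1$ such that every earmarked plan with total inventory at most $K\,r(N)$ has deprivation time at least $1+\lfloor\log\gamma/\log(K+3)\rfloor$.*

Part (b) allows the earmarked stock to be placed anywhere. Thus a bounded increase in time can require a polynomial in $\gamma$ times the pooled inventory. On planar networks, part (a) shows that a factor of $48$ suffices.

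### 3.3 A Reserve against Long Shipments

For Propositions 5–7 and Lemma 10, fix a total-loss instance with $d(N)>0$, a plan $r$, and a number $Z>Z(r)$. By (1),

$$\sum_jd_j\alpha_j-\sum_{i\notin H}r_i\alpha_i\le Z\qquad\text{for every price }\alpha\text{ and scenario }H.\tag{3}$$

For $m>0$ define the following radius, a variant of that of Mettu and Plaxton (2003):

$$\sigma_m(j)=\min\{s>0:\ s\cdot d(B(j,s))\ge m\}.$$

It is Lipschitz in $j$, because $B(j,s)\subseteq B(i,s+c_{ij})$. Given an admissible pair $(t,p)$, put

$$R_j=\sigma_{4tZ}(j),\qquad\pi_j=\min\{q_j,R_j\}.$$

The demand within distance $R_j$ of $j$ is too large for the pooled plan to serve from far away. The plan must therefore hold protection near $j$, and the next proposition earmarks it.

**Proposition 5** *There is an earmarking of $(128/p)r$, called the reserve, such that every earmarked plan $x$ containing it satisfies*

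$$Q_j^E(x,H)\le118\int_0^{\pi_j}u_j(s,H)\,ds\qquad\text{for all }j\text{ and all scenarios }H.\tag{4}$$

### 3.4 Planar and Other Decomposable Networks

Below the distances $\pi_j$, the budget can be replaced by a charge for each damaged depot. The next inequality allows any number of depots to be damaged at a charge of $\lambda$ each.

**Proposition 6** *Let the network be $\beta$-decomposable and take $(t,p)=(\beta,1/2)$. Put $w=4r$, $\lambda=64\beta Z/\gamma$, and $Y=32\beta Z$. Then*

$$\sum_jd_j\alpha_j-\sum_i\min\{w_i\alpha_i,\lambda\}\le Y\qquad\text{for all Lipschitz }\alpha\text{ with }0\le\alpha\le\pi.\tag{5}$$

Against such an adversary, pooling is worth at most a factor of three on every network.

**Proposition 7** *On any network, suppose that (5) holds for some $w\ge0$, $\lambda>0$, and $Y$. Then there are an earmarking of $3w$ and numbers $\theta_j,\lambda_{ij}\ge0$ such that $\sum_j\theta_j\le3Y$, $\sum_j\lambda_{ij}\le3\lambda$ for all $i$, and*

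$$\int_0^{\pi_j}u_j(s,H)\,ds\le\theta_j+\sum_{i\in H}\lambda_{ij}\qquad\text{for all }j\text{ and all }H\subseteq N.$$

Combining these two propositions with the reserve gives our main result.

**Theorem 8** *On a $\beta$-decomposable network with arbitrary usable proportions, every plan has an $(804,\,34000\beta)$-earmarking. Hence $\mathrm{OPT}^E=O(1)\cdot\mathrm{OPT}$ on planar networks, and $\mathrm{OPT}^E=O(\log k)\cdot\mathrm{OPT}$ on networks with no complete minor on $k$ vertices, for every $\gamma$.*

The numbers $\theta_j$ and $\lambda_{ij}$ certify the cost one community at a time, so we can optimize over them. Let $\underline\rho$ be the smallest positive number among the $\rho_i^L$, the $\rho_i^M$, and $1$. Consider

$$\begin{aligned}V=\min\quad&\sum_iF_iy_i+\sum_{i,j}h_ix_{ij}+\sum_j\theta_j+\gamma\Lambda\\ \text{s.t.}\quad&Q^E_j(x,H)\le\theta_j+\sum_{i\in H}\lambda_{ij}&&\forall j,\ |H|\le\gamma,\\&\sum_j\lambda_{ij}\le\Lambda&&\forall i,\\&x_{ij}\le(d_j/\underline\rho)\,y_i&&\forall i,j,\\&x,\theta,\lambda\ge0,\quad y\in\{0,1\}^N.\end{aligned}\tag{6}$$

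**Corollary 9** *For every $\gamma$, model (6) can be written as a mixed integer linear program with $|N|$ binary variables and $O(|N|^3)$ continuous variables and constraints. Its optimal plan costs at most $V$ in both the pooled and the earmarked model. On a $\beta$-decomposable network, $V\le34000\beta\cdot\mathrm{OPT}$.*

When the fixed costs vanish, we can set $y=1$, and (6) becomes a linear program of polynomial size.

### 3.5 General Networks

On general networks we compare the two models scenario by scenario. For each scenario $H$, fix an optimal pooled flow $f^H$. Let $v_j^H(s)=d_j-\sum_{i\in B(j,s)}f_{ij}^H$ be the demand of $j$ that this flow does not meet within distance $s$.

**Lemma 10** *Suppose that a random $\Delta$-bounded partition makes each node of $J$ $s$-padded with probability at least $p>0$. Then there is an earmarking of $r/p$, using only nodes of $B(J,s)$, such that*

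$$\sum_{j\in J}u_j(\Delta,H)\le\sum_{j\in J}v_j^H(s)\qquad\text{for every scenario }H.$$

We call this earmarking a *layer*. About $\log\gamma$ distance scales matter to a depot, and a layer at each of them would use too much stock. Where demand grows slowly with distance, we skip most of the scales. It can grow quickly at only a few.

**Theorem 11** *On every network with arbitrary usable proportions, every plan has a $(K,L)$-earmarking with $K,L=O(\log\gamma/\log\log\gamma)$ for $\gamma\ge16$, and with $K,L=O(1)$ for $\gamma<16$. The implied constants are absolute.*

## 4 When Pooling Reduces Cost

The constant of Theorem 8 does not extend to all networks.

**Theorem 12** *For $n\ge32$ and $\gamma=2^{n-1}$, there is a total-loss instance on the $n$-dimensional hypercube, with identical nodes and no fixed costs, for which*

$$\frac{\mathrm{OPT}^E}{\mathrm{OPT}}\ge\frac{\sqrt n}{2560\ln n}=\Omega\Big(\frac{\sqrt{\log\gamma}}{\log\log\gamma}\Big).$$

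When half of the cube is destroyed, a dispatcher finds surviving stock at average distance $O(\sqrt n)$, because the direction of the damage is known. Earmarks are placed without knowing that direction and must lie much farther away. A similar contrast, between separating two points and cutting a ball, is familiar from Euclidean partitions (Charikar et al., 1998). Theorems 8 and 12 together show that the loss is bounded on a minor-closed family exactly when the family omits some graph.

Demand risk behaves differently. Take $n$ nodes at mutual distance zero, with no damage, unit handling costs, and a large penalty. If the demand of any one node may rise from $0$ to $1$, pooling needs one unit and earmarking needs $n$.

Moderate demand risk does not affect the orders of our upper bounds. Suppose the demand uncertainty set contains a vector $d$ and is dominated by $\kappa d$. Earmarking for $d$ and multiplying all earmarks by $\kappa$ increases $K$ and $L$ by a factor of at most $\kappa$, since (2) is monotone in demand and homogeneous in $(x,d)$.

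## 5 Conclusions

We have compared pooled and earmarked inventory under depot losses, with known demands and without capacities or surplus penalties. On planar networks, central dispatch improves the min-max cost by at most a constant factor. On general networks its advantage can grow with the uncertainty budget, but more slowly than the logarithm of the budget.

The trade-off for deprivation time is determined up to constants. For cost on general networks, a gap remains between $\sqrt{\log\gamma}/\log\log\gamma$ and $\log\gamma/\log\log\gamma$. Our earmarkings may exceed a facility capacity or a prescribed total supply by the factor $K$, and our analysis does not cover link capacities.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Put $r_i'=(\rho_i^M-\rho_i^L)r_i$ for $i\in N$. Attach $2\gamma$ leaves to $i$, each with stock $\rho_i^Lr_i/\gamma$ and penalty $q_i$. In any scenario $H'$, at least $\gamma$ of these leaves survive. With $H=H'\cap N$, the stock surviving at $i$ and its leaves is therefore at least $\rho_i^Hr_i$. This proves (a).

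For (b), let $x''_{ij}$ be the total amount that $x'$ earmarks for $j$ at the leaves of $i$. Set

$$x_{ij}=\frac{x'_{ij}}{\rho_i^M-\rho_i^L}+\frac{x''_{ij}}{\rho_i^L},$$

where $0/0=0$. Then $\sum_jx_{ij}\le Kr_i+2Kr_i$. Moreover, $\rho_i^Mx_{ij}\ge x'_{ij}+x''_{ij}$ and $\rho_i^Lx_{ij}\ge x''_{ij}$, so no shortfall increases. □

### A.2 Proof of Lemma 2

Assume $\nu\ne0$. Choose $\xi$ uniformly from $[\Delta/4,\Delta/2]$, and draw an infinite sequence of independent centers with probabilities proportional to $\nu$. Each node joins the first center within distance $\xi$. Nodes that never join are singletons.

Node $j$ is $s$-padded if the first center in $B(j,\xi+s)$ lies in $B(j,\xi-s)$. Given $\xi$, this has probability $\exp(\psi(\xi-s)-\psi(\xi+s))$, where $\psi(z)=\ln\nu(B(j,z))$. Since $\psi$ is nondecreasing,

$$\mathbb E[\psi(\xi+s)-\psi(\xi-s)]=\frac4\Delta\Big(\int_{\Delta/2-s}^{\Delta/2+s}\psi-\int_{\Delta/4-s}^{\Delta/4+s}\psi\Big)\le\frac{8s}\Delta\big(\psi(\Delta)-\psi(\Delta/8)\big).$$

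Jensen's inequality gives the claim. □

### A.3 Proof of Proposition 3

Rank the nodes by decreasing $w$, breaking ties in a fixed way. Let $G$ be the set of nodes $i$ that are outranked by fewer than $\gamma$ nodes of $B(i,14\Delta)$. A set of diameter at most $14\Delta$ contains at most $\gamma$ nodes of $G$, since otherwise the lowest ranked of them would not belong to $G$. Let $w'$ equal $w$ outside $G$ and zero on $G$.

**Step 1: assigning demand outside $G$.** Fix a nonempty $S\subseteq J$ and put $W=w'(B(S,3\Delta))$. We claim that $p\,d(S)\le4W$.

Let $X$ be a maximal subset of $S$ with pairwise distances greater than $6\Delta$. The balls $B(k,3\Delta)$, $k\in X$, are disjoint. Applying (b) to each with $H=G\cap B(k,3\Delta)$ gives $W\ge|X|E\ge E$.

Let $S_0$ consist of the nodes $j\in S$ with $B(j,\Delta/t)\cap G=\emptyset$. By (a) with $H=\emptyset$, we have $d(S_0)\le W+E\le2W$.

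Some random $\Delta$-bounded partition makes each $j\in S\setminus S_0$ $(\Delta/t)$-padded with probability at least $p$. In the decomposable case this is the definition. In the other case, apply Lemma 2 to the counting measure on $G$, using $|G\cap B(j,\Delta/8)|\ge1$ and $|G\cap B(j,\Delta)|\le\gamma$. Fix an outcome in which the set $S'$ of padded nodes of $S\setminus S_0$ has $d(S')\ge p\,d(S\setminus S_0)$.

Attach each cluster meeting $S'$ to one node $k\in X$ within distance $6\Delta$ of it. Let $U_k$ be the union of the clusters attached to $k$. These sets are disjoint, and $U_k\subseteq B(k,7\Delta)$, so $|G\cap U_k|\le\gamma$. Padding gives $B(S'\cap U_k,\Delta/t)\subseteq U_k$. Apply (a) to $S'\cap U_k$ with $H=G\cap U_k$, and sum over $k$. We obtain $d(S')\le W+|X|E\le2W$. Together with $d(S_0)\le 2W$, this proves the claim.

By the supply-demand form of Hall's theorem, there is $e\ge0$, supported on pairs with $c_{ij}\le3\Delta$, such that

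$$\sum_ie_{ij}=d_j\quad(j\in J),\qquad\sum_{j\in J}e_{ij}\le4w_i'/p\quad(i\in N).$$

**Step 2: protecting the assignment.** We use greedy clustering by disjoint neighborhoods, in the manner of Shmoys et al. (1997). For each $i\notin G$, choose a set $A_i\subseteq B(i,14\Delta)$ of $\gamma$ nodes that outrank $i$. Process the nodes outside $G$ from the highest rank down. If $A_i$ is disjoint from all existing cores, then $i$ founds a group with *core* $A_i$ and becomes its first *member*. Otherwise $i$ becomes a member of one group whose core meets $A_i$.

Each node lies in at most one core and is a member of at most one group. Consider a group with core $A$ and member set $M$. The set $A\cup M$ lies within distance $28\Delta$ of the founder. The $\gamma$ nodes of $A$ outrank all members, so

$$w((A\cup M)\setminus H)\ge w(M)\qquad\text{for every scenario }H.$$

Groups with $w(M)=0$ receive no demand and can be ignored. For every other group, put $e_{Mj}=\sum_{k\in M}e_{kj}$, and earmark $e_{Mj}w_i/w(M)$ units for $j$ at each $i\in A\cup M$. At least $e_{Mj}$ of these units survive any scenario, and all of them lie within $3\Delta+56\Delta$ of $j$. Summing over groups gives $u_j(59\Delta,H)=0$. Each group uses at most $4w_i/p$ units at node $i$, and at most two groups use that node. □

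### A.4 Proof of Theorem 4

(a) Take the plan $r'$ of Proposition 1. It satisfies the hypotheses of Proposition 3 with $w=r'$, $E=0$, $\Delta=tT$, and $J$ the set of all nodes. Transferring the resulting earmarking back proves the first assertion. For $K\ge48$, take $t=\max\{8,\,8\ln\gamma/\ln(K/24)\}$. Then $24\gamma^{8/t}\le K$ and $t=O(1+\log\gamma/\log K)$.

(b) Take a connected $(K+2)$-regular graph of girth greater than $2\gamma$ (Erdős and Sachs, 1963), with unit link lengths. Let $\varepsilon=1/(K+2)$. At every node put $\rho_i^M=1$, $\rho_i^L=\varepsilon$, $d_i=1-\varepsilon$, and $r_i=1$.

In scenario $H$, let the undamaged nodes serve themselves. Every node then has $\varepsilon$ units available. For a nonempty $S\subseteq H$, the links incident with $S$ form a forest, because a cycle of such links would have length at most $2|S|$. This forest has at least $(K+2)|S|-(|S|-1)$ links, so $|B(S,1)|\ge(K+1)|S|$. Hence $\varepsilon|B(S,1)|\ge d(S)$, and Hall's theorem shows that $r$ has deprivation time at most $1$.

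Let $k=\lfloor\log\gamma/\log(K+3)\rfloor$. Each ball $B(j,k)$ has at most $(K+3)^k\le\gamma$ nodes and is therefore a scenario. An earmarked plan of deprivation time at most $k$ must thus have $\varepsilon\sum_ix_{ij}\ge1-\varepsilon$ for every $j$. Its total inventory is then at least $(K+1)|N|>K\,r(N)$. As distances are integers, the claim follows. □

### A.5 Proof of Proposition 5

Throughout the appendix, powers may have negative integer exponents. For each power of two $\Delta$, let

$$J=\{j:\ \Delta/2<R_j\le\Delta,\ q_j\ge6R_j\},\qquad E=tZ/\Delta.$$

Put $w_i=4r_i\min\{1,R_i/\Delta\}$ if $R_i\le4\Delta$, and $w_i=0$ otherwise. Summed over all $\Delta$, these values total at most $16r_i$. We verify the hypotheses of Proposition 3, noting that $q_j>3\Delta$ on $J$.

For a nonempty $S\subseteq J$, the vector $\alpha_i=(\Delta/t-c(i,S))^+$ is a price. By (3), $r(B(S,\Delta/t)\setminus H)\ge d(S)-E$. On $B(S,\Delta/t)$ we have $\Delta/4\le R_i\le4\Delta$, and hence $w_i\ge r_i$. This gives (a).

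For (b), start at $j\in J$. As long as the current node $k$ has a node $i\in B(k,R_k)$ with $R_i<R_k/2$, move to $i$. The radii visited sum to at most $2\Delta$. The walk therefore stops at a node $k$ such that $B(k,R_k)\subseteq B(j,2\Delta)$ and $R_i\ge R_k/2$ throughout $B(k,R_k)$. The price

$$\alpha_i=\frac1t\min\{R_i,\ \Delta,\ (3\Delta-c_{ij})^+\}$$

is at least $R_k/(2t)$ on $B(k,R_k)$. By the definition of $R_k$, it follows that $\sum_id_i\alpha_i\ge2Z$. Now (3) gives $\sum_{i\notin H}r_i\alpha_i\ge Z$. Since $\alpha$ vanishes outside $B(j,3\Delta)$ and $r_i\alpha_i\le(\Delta/t)w_i$, we obtain (b).

Add the earmarkings of Proposition 3 over all $\Delta$. The sum is an earmarking of $(128/p)r$, and $u_j(118R_j,H)=0$ whenever $q_j\ge6R_j$. If instead $q_j<6R_j$, then $q_j\le6\pi_j$. In both cases $Q_j^E(x,H)\le\int_0^{118\pi_j}u_j(s,H)\,ds$. Inequality (4) follows because $u_j$ is nonincreasing in $s$. □

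### A.6 Proof of Proposition 6

Fix $\alpha$ and let $H=\{i:4r_i\alpha_i>\lambda\}$. This set may have more than $\gamma$ nodes.

For each power of two $\Delta$, let $N_\Delta=\{j:\Delta/2<R_j\le\Delta\}$. Draw a $(\Delta/8)$-bounded partition in which each node is $(\Delta/8\beta)$-padded with probability at least $1/2$, and keep the clusters that meet $N_\Delta$. For a kept cluster $C$, let $S_C$ be the set of padded nodes of $C\cap N_\Delta$. On $C$ we have $3\Delta/8<R_i\le9\Delta/8$. Thus kept clusters whose exponents $\log_2\Delta$ have the same parity are disjoint.

Fix a parity. Start with each kept cluster as a separate *batch*, and repeatedly merge two batches that each contain at most $\gamma/2$ nodes of $H$. At most $1+2|H|/\gamma$ batches remain. We claim that each batch, with union $U$, satisfies

$$\sum_{C\text{ in the batch}}\ \sum_{j\in S_C}d_j\alpha_j\le8\beta Z+\sum_{i\in U\setminus H}r_i\alpha_i.\tag{7}$$

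If $|U\cap H|>\gamma$, the batch is a single cluster $C$. Choose $k\in C\cap N_\Delta$. Since $C\subseteq B(k,\Delta/2)$ and $\Delta/2<R_k$, we have $d(C)<8\beta Z/\Delta$. Also $\alpha_j\le R_j\le\Delta$ on $S_C$, which gives (7).

Otherwise $U\cap H$ is a scenario. The vector

$$\alpha'_i=\max_{C\text{ in the batch}}\min\{\alpha_i/(8\beta),\ c(i,N\setminus C)\}$$

is a price. It vanishes outside $U$, is at most $\alpha/(8\beta)$, and equals $\alpha_j/(8\beta)$ on each $S_C$ by padding. Applying (3) gives (7).

Sum (7) over the batches of both parities and take expectations. Each node belongs to some $S_C$ with probability at least $1/2$, so

$$\frac12\sum_jd_j\alpha_j\le16\beta Z\Big(1+\frac{2|H|}\gamma\Big)+2\sum_{i\notin H}r_i\alpha_i.$$

By the choice of $H$, this is (5). □

### A.7 Proof of Proposition 7

Let $I=\{i:w_i>0\}$. For $i\in I$, put $\tau_i=\lambda/w_i$ and $\phi_i(z)=\min\{z^+,\tau_i\}$. Minimize $\sum_j\theta_j$ over earmarkings $x$ of $3w$ and numbers $\theta_j$, subject to

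$$\theta_j\ge ad_j-\sum_{i\in I}x_{ij}\phi_i(a-c_{ij})\qquad\text{for all }j\text{ and }a\in[0,\pi_j].\tag{8}$$

Only finitely many breakpoints $a$ matter, so this is a feasible linear program. Taking $a=0$ shows that $\theta_j\ge0$.

Put $\lambda_{ij}=\tau_ix_{ij}$ for $i\in I$, and $\lambda_{ij}=0$ otherwise. Then $\sum_j\lambda_{ij}\le3\lambda$. Identity (2), with $\pi_j$ in place of $q_j$, and the bound $\phi_i\le\tau_i$ turn (8) into the required inequality for $\int_0^{\pi_j}u_j$. It remains to show that the optimal value is at most $3Y$.

A dual solution consists of numbers $\eta_i\ge0$ and finitely supported random variables $a_j\in[0,\pi_j]$ such that

$$\mathbb E\,\phi_i(a_j-c_{ij})\le\eta_i\qquad\text{for all }i\in I,\ j\in N.\tag{9}$$

Its value is $\sum_jd_j\,\mathbb Ea_j-3\sum_{i\in I}w_i\eta_i$.

**Step 1: one family of prices for all communities.** We run a process in time $\omega\in[0,1]$, in which nodes become tight as in the dual ascent of Jain and Vazirani (2001). Let $D_\omega$ be the set of nodes blocked by time $\omega$, and put

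$$\alpha_j^\omega=\min\{\pi_j,\ c(j,D_\omega)\}.$$

Node $i\in I$ becomes blocked at the first time $\omega$ at which $\int_0^\omega\phi_i(\alpha_i^s)\,ds=\eta_i$. There are at most $|I|$ such events. Each $\alpha^\omega$ is Lipschitz, and $\alpha_j^\omega$ is a nonincreasing step function of $\omega$. A blocked node has price zero, so $\int_0^1\phi_i(\alpha_i^\omega)\,d\omega\le\eta_i$. Integrating (5) gives

$$\sum_jd_j\int_0^1\alpha_j^\omega\,d\omega-\sum_{i\in I}w_i\eta_i\le Y.$$

It now suffices to prove that $\mathbb Ea_j\le3\int_0^1\alpha_j^\omega\,d\omega$ for every $j$.

**Step 2: comparison at one community.** Fix $j$. Let $b(\omega)=\alpha_j^\omega$, and let $a(\omega)$ be the nonincreasing step function on $[0,1]$ with the distribution of $a_j$. Put $\Phi(\omega)=\int_0^\omega(3b-a)$, and suppose that $\Phi(1)<0$. Let $\omega^*>0$ be the smallest minimizer of $\Phi$.

Just before $\omega^*$, both functions are constant and $3b<a\le\pi_j$. Hence $b=c_{ij}$ there, for some node $i$ blocked at a time $\omega_0<\omega^*$. By monotonicity, every $s<\omega^*$ satisfies $a(s)>3c_{ij}$ and $b(s)\ge c_{ij}$. Thus

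$$a(s)-c_{ij}\ge\tfrac23a(s),\qquad\alpha_i^s\le b(s)+c_{ij}\le2b(s).$$

Combining (9) with the blocking rule yields

$$\int_0^{\omega^*}\min\{\tfrac23a,\tau_i\}\le\eta_i\le\int_0^{\omega_0}\min\{2b,\tau_i\}.\tag{10}$$

The times $s<\omega^*$ with $\frac23a(s)\ge\tau_i$ form an initial interval, possibly empty, of length $\omega_1$. By (10), $\omega_1\le\omega_0<\omega^*$. The left side of (10) equals $\omega_1\tau_i+\int_{\omega_1}^{\omega^*}\frac23a$, and the right side is at most $\omega_1\tau_i+\int_{\omega_1}^{\omega^*}2b$. Therefore $\Phi(\omega_1)\le\Phi(\omega^*)$, contradicting the choice of $\omega^*$. □

### A.8 Proofs of Theorem 8 and Corollary 9

The case $d(N)=0$ is trivial. Otherwise pass to the total-loss instance of Proposition 1, and fix $Z>Z(r)$. Add the reserve, which has inventory factor $256$, to the earmarking of Propositions 6 and 7, which has factor $12$. Transferring back gives an earmarking $x$ of $804r$ with

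$$Q_j^E(x,H)\le118\Big(\theta_j+\sum_{i\in H}\lambda_{ij}\Big)\tag{11}$$

for all $j$ and all scenarios $H$. Hence $Z^E(x)\le118(3Y+3\gamma\lambda)=33984\beta Z$. The earmarkings of $804r$ form a compact set on which $Z^E$ is continuous. Letting $Z$ decrease to $Z(r)$ proves Theorem 8.

For the corollary, summing the first constraint of (6) over $j$ gives $Z^E(x)\le\sum_j\theta_j+\gamma\Lambda$. Thus the objective bounds the earmarked cost of the plan, and so also its pooled cost.

Conversely, apply (11) to an optimal pooled plan. Lowering any $x_{ij}$ that exceeds $d_j/\underline\rho$ to that value changes no shortfall. We obtain a feasible solution of (6), and letting $Z$ decrease to $Z(r)$ gives $V\le34000\beta\cdot\mathrm{OPT}$.

Finally, the maximum in (2) is attained at $0$, at $q_j$, or at some $c_{ij}\le q_j$. For each $j$ and each such $a$, the constraints over $H$ read

$$\max_{|H|\le\gamma}\sum_{i\in H}\big[(\rho_i^M-\rho_i^L)x_{ij}(a-c_{ij})^+-\lambda_{ij}\big]\le\theta_j-ad_j+\sum_i\rho_i^Mx_{ij}(a-c_{ij})^+.$$

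Dualizing the left side, as in Bertsimas and Sim (2004), expresses this with $O(|N|)$ linear constraints and variables. There are $O(|N|^2)$ pairs $(j,a)$. □

### A.9 Proof of Lemma 10

Discard the nodes of $J$ with zero demand. Draw the partition, and declare each padded node $j\in J$ *active* with probability $p/\Pr(j\text{ is padded})$. Each $j\in J$ is then active with probability exactly $p$. For an active node $j$, let $S_j$ be the set of active nodes in its cluster. Define

$$x_{ij}=\mathbb E\Big[\frac{r_id_j}{d(S_j)}\,\mathbf 1\{i\in B(S_j,s)\}\ \Big|\ j\text{ is active}\Big].$$

The set $B(S_j,s)$ lies in the cluster of $j$. Hence $\sum_jx_{ij}\le r_i/p$, and $x_{ij}>0$ implies $c_{ij}\le\Delta$ and $i\in B(J,s)$.

Fix $H$ and abbreviate $v_j=v_j^H(s)$. Feasibility of $f^H$ gives $r(B(S_j,s)\setminus H)\ge d(S_j)-v(S_j)$. Therefore

$$u_j(\Delta,H)\le\frac1p\,\mathbb E\Big[\mathbf 1\{j\text{ is active}\}\,\frac{d_j\,v(S_j)}{d(S_j)}\Big].$$

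Summed over $j$, the expression in brackets equals the total of $v$ over the active nodes. Its expectation is $p\,v(J)$. □

### A.10 Proof of Theorem 11

As in A.8, it suffices to treat a total-loss instance with $d(N)>0$ and $Z>Z(r)$. Let $g\ge16$ be a power of two, to be chosen later. Put $t=g^2$ and include the reserve for the pair $(t,\gamma^{-8/t})$. Let $\lambda=Z/\gamma$ and $\ell_j=\sigma_\lambda(j)$. A threshold of this form, second stage cost divided by budget, is also used by El Housni et al. (2021).

A *pair* $(j,T)$ consists of a node $j$ and a power of two $T$ with $32tT<\pi_j$. By (4) and monotonicity of $u_j$,

$$\sum_jQ_j^E(x,H)\le118\cdot32t\sum_{(j,T)}T\,u_j(32tT,H).\tag{12}$$

We add earmarks that make the last sum at most $9Z$. A unit of demand with cost $z$ under $f^H$ contributes to $v_j^H(T)$, for $T\le q_j$, only if $T\le z$. Summing a geometric series over powers of two gives

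$$\sum_j\sum_{T\le q_j}T\,v_j^H(T)\le2Z.\tag{13}$$

**Step 1: low pairs.** Call $(j,T)$ *low* if $T\le\ell_j/4$. Add the flow $f^\emptyset$ as an earmarking of $r$. Then

$$u_j(32tT,H)\le v_j^\emptyset(T)+\sum_{i\in H\cap B(j,T)}f_{ij}^\emptyset.$$

By (13), the first terms contribute at most $2Z$ to the sum in (12).

Fix $i\in H$. If $i\in B(j,T)$ for a low pair, then $c_{ij}\le\ell_j/4$. Since $\ell$ is Lipschitz, $\ell_j\le4\ell_i/3$ and $c_{ij}\le\ell_i/3$. The low values of $T$ for $j$ sum to at most $\ell_j/2$. So $i$ contributes at most $\frac23\ell_i\,d(B(i,\frac23\ell_i))<\lambda$. In total, low pairs contribute at most $2Z+\gamma\lambda=3Z$.

**Step 2: the other pairs.** Every other pair has $4T>\ell_j$ and $32tT<R_j$, so

$$d(B(j,4T))\ge\frac\lambda{4T},\qquad d(B(j,32tT))<\frac Z{8T}.\tag{14}$$

Let $\hat T$ be the least power of $g$ that is at least $T$. Then $T\le\hat T\le gT/2$. Call the pair *flat* if

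$$d(B(j,32g\hat T))\le2^g\,d(B(j,4g\hat T)),$$

and *steep* otherwise. We add two kinds of layers, using Lemma 2 with $\nu=d$.

- For each value of $\hat T$, take $s=\hat T$ and $\Delta=32g\hat T$, and let $J$ contain the nodes of the flat pairs with this value. The padding probability is at least $2^{-1/4}$, so the layer has inventory factor at most $2$.

- For each $T$, take $s=T$ and $\Delta=32tT$, and let $J$ contain the nodes of the steep pairs with this value. By (14), the padding probability is at least $\gamma^{-1/(4t)}$, so the layer has inventory factor at most $\gamma^{1/(4t)}$.

For each pair, the corresponding layer has $\Delta\le32tT$ and $s\le q_j$. The values of $T$ with a given $\hat T$ sum to at most $2\hat T$. By Lemma 10 and (13), flat pairs contribute at most $4Z$ and steep pairs at most $2Z$. The sum in (12) is therefore at most $9Z$, and $L=O(t)$.

**Step 3: inventory used at a node.** Fix $i$. Say that a flat or steep pair $(j,T)$ is *near* $i$ if $c_{ij}\le\hat T$. A layer uses $i$ only if one of its pairs is near $i$.

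If $(j,T)$ and $(j',T')$ are near $i$ and $T\le T'$, then $B(j,4T)\subseteq B(j',32tT')$. By (14), $T'\le\gamma T/2$. Hence $\hat T$ takes at most $2+\log_g\gamma$ values on the pairs near $i$. This bounds the number of flat layers that use $i$.

For a steep pair near $i$, the triangle inequality gives

$$B(j,4T)\subseteq B(i,3g\hat T)\subseteq B(j,4g\hat T),\qquad B(j,32g\hat T)\subseteq B(i,33g\hat T)\subseteq B(j,32tT).$$

Thus $d(B(i,s))$ grows by a factor greater than $2^g$ as $s$ crosses $[3g\hat T,33g\hat T]$. For distinct values of $\hat T$ these intervals are disjoint, because $g\ge16$.

Suppose that $k\ge1$ values of $\hat T$ occur among the steep pairs near $i$. Choose one pair for each, with scales $T_1\le\dots\le T_k$. By (14),

$$2^{gk}\,\frac{\lambda}{4T_1}<\frac{Z}{8T_k},$$

so $k\le(\log_2\gamma)/g$. Each value of $\hat T$ corresponds to $\log_2g$ values of $T$. Adding the flow $f^\emptyset$, both kinds of layers, and the reserve, the inventory factor is at most

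$$1+2(2+\log_g\gamma)+\frac{\log_2\gamma\,\log_2g}{g}\,\gamma^{1/(4t)}+128\gamma^{8/t}.\tag{15}$$

For $\gamma<16$, take $g=16$. Otherwise let $g$ be the least power of two with $g\ge16$ and $g^2\ge16\ln\gamma/\ln\ln\gamma$. Then $t$ and $\log_g\gamma$ are both $O(\ln\gamma/\ln\ln\gamma)$. Also $\gamma^{8/t}\le(\ln\gamma)^{1/2}$, and the third term of (15) is $O((\ln\gamma)^{33/64}(\ln\ln\gamma)^{3/2})$. Hence (15) is $O(\ln\gamma/\ln\ln\gamma)$, as required. □

### A.11 Proof of Theorem 12

Let $N=\{-1,1\}^n$ with the Hamming distance. At every node put $d_i=1$, $F_i=0$, $h_i=\sqrt n$, and $q_i=n$.

Consider the pooled plan with $r_i=2$ for all $i$. Fix a scenario $H$ and a price $\alpha$ with mean $\bar\alpha$. Choose $A\subseteq N\setminus H$ with $|A|=|N|/2$. By the Poincaré inequality, a Lipschitz function on the cube has variance at most $n/4$. Hence

$$\sum_j\alpha_j-2\sum_{i\notin H}\alpha_i\le\sum_{j\notin A}(\alpha_j-\bar\alpha)-\sum_{j\in A}(\alpha_j-\bar\alpha)\le\sum_j|\alpha_j-\bar\alpha|\le\frac{\sqrt n}2|N|.$$

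By (1), $\mathrm{OPT}\le\frac52\sqrt n\,|N|$.

Now let $x$ be any earmarked plan. If its total inventory exceeds $n|N|$, its handling cost alone proves the claim, so assume that it does not. Choose $z\in N$ uniformly and let $H_z=\{i:\langle i,z\rangle>0\}$, which is a scenario.

Let $\mathcal E_j$ be the event $\langle j,z\rangle\ge\sqrt n/2$. The variable $\langle j,z\rangle$ is symmetric, with second moment $n$ and fourth moment at most $3n^2$. The Paley–Zygmund inequality gives $\Pr(\mathcal E_j)\ge3/32$.

Put $s=n/(64\ln n)$ and let $c_{ij}\le s$. If $\mathcal E_j$ occurs and $i\notin H_z$, then $\frac12\langle j-i,z\rangle\ge\sqrt n/4$. The left side is a sum of at most $s$ independent signs. By Hoeffding's inequality, this has probability at most $e^{-n/(32s)}=n^{-2}$. Consequently,

$$\mathbb E\sum_ju_j(s,H_z)\ge\sum_j\Big(\Pr(\mathcal E_j)-n^{-2}\sum_ix_{ij}\Big)\ge\Big(\frac3{32}-\frac1n\Big)|N|\ge\frac{|N|}{16}.$$

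By (2), $Z^E(x)\ge s|N|/16=n|N|/(1024\ln n)$. Dividing by the bound on $\mathrm{OPT}$ completes the proof. □
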